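\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Worst-Case Limits of Averaged and Compromise Decisions\\
for Bounded Convex Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compromise decision combines $m$ independent sample average approximations, each with $n$ observations, by minimizing their pooled objective plus a quadratic penalty centered at the average of their solutions. The error bounds of Diao and Sen for this procedure diverge as the H\"older exponent $\gamma$ of the cost tends to zero. We determine what can be guaranteed in that limit. Consider continuous convex costs with values in $[0,1]$ on a compact convex subset of $[0,1]^p$, solve each replication exactly, and put $\kappa=\min\{1,\lfloor p/2\rfloor/m\}$. For fixed $p$ and $m$, as $n\to\infty$, the worst-case expected optimality gap of the average solution tends to exactly $\kappa$. The expected error of the optimal value of the compromise problem, in the worst case over instances and penalties, tends to exactly $(1-1/m)\kappa$. The lower bounds hold for every $n$. They come from two-stage linear programs on cyclic polytopes in which every replication has a unique solution. With H\"older constant $2$, and for $p\ge3$, $m\ge2$ and $\gamma\le 1/(2\log_2(4p))$, both errors have order $\min\{1,\sqrt{p/n}+(p/m)\min\{1,1/(\gamma n)\}\}$, up to a factor $\log(emn)$ on the term $1/(\gamma n)$. Replacing the average by a centerpoint removes the limiting gap once $m>(p+1)\lfloor p/2\rfloor$.
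\end{abstract}

\section{Motivation}

A stochastic program that is too large to solve directly is often solved several times on independent samples, and the runs are then merged into one decision. Guarantees for such procedures usually involve a modulus of continuity of the cost. The range of the cost is typically known to the modeler, but the modulus may not be. In a two-stage linear program it is governed by dual multipliers, which can be exponentially large in the size of the data. It is therefore natural to ask what replication achieves when only convexity and the range are used.

We consider the problem
\[
\theta^*=\min_{x\in X} f(x),\qquad f(x)=\E[F(x,\xi)],\qquad X\subset\R^p .
\]
Replication $i\in\{1,\dots,m\}$ draws $n$ observations and forms their sample average approximation (SAA) $f_i$. It returns a minimizer $x_i$ and the value $\theta_i=f_i(x_i)$. Put $N=mn$, $\bar x=\frac1m\sum_i x_i$ and $\bar f_N=\frac1m\sum_i f_i$. The compromise problem of Sen and Liu \cite{SL}, in the exact form studied by Diao and Sen \cite{DS}, is
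\begin{equation}\label{eq:comp}
\theta_{N,\rho}=\min_{x\in X}\ \bar f_N(x)+\frac\rho2\|x-\bar x\|^2 .
\end{equation}
Its solution $x_\rho$ is the compromise decision.

Diao and Sen assume that $F$ is bounded, convex and $\gamma$-H\"older in $x$. Building on the Rademacher estimates of Ermoliev and Norkin \cite{EN}, they prove for every $\rho>0$ that
\begin{equation}\label{eq:DS}
\E|\theta_{N,\rho}-\theta^*|=O\Big(\sqrt{\frac{p\log(en)}{\gamma n}}\Big).
\end{equation}
This is \cite[Lemma 2.3 and Theorem 3.1]{DS} when the range, the H\"older constant and the edge of a cube containing $X$ are of order one. They also recommend a large penalty, which keeps $x_\rho$ near $\bar x$. The bound \eqref{eq:DS} does not improve with $m$, and it says nothing when $\gamma$ is small.

The closest earlier lower bound concerns a single replication. After Shalev-Shwartz et al.\ \cite{SSSS} showed that SAA can overfit convex problems in high dimension, Feldman \cite{Fe} showed that for bounded convex costs some SAA solution can fail at any sample size, already when $p=2$. For Lipschitz costs, Carmon, Livni and Yehudayoff \cite{CLY} determined the worst-case gap to be $p/n+1/\sqrt n$ up to logarithms. Burla and Livni \cite{BL} constructed Lipschitz instances, in dimension proportional to $n$, whose SAA solution is unique and overfits. These results do not say how much of the failure survives averaging. The analyses of averaging in \cite{ZDW,RN} assume smoothness and curvature of the objective.

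We address three questions.
\begin{enumerate}
\item Can $\gamma$ be removed from \eqref{eq:DS}? If not, exactly how much error remains as $n\to\infty$?
\item When $\gamma$ is small, how does the error depend on $p$, $m$, $n$ and $\gamma$?
\item Is the remaining error inherent in replication, or is it caused by the way the replications are merged?
\end{enumerate}

Section \ref{sec:back} develops two tools, one statistical and one geometric. Sections \ref{sec:limit}, \ref{sec:finite} and \ref{sec:other} answer the three questions in turn.

\subsection{Notations}

\begin{assumption}\label{as:main}
The set $X\subset[0,1]^p$ is nonempty, compact and convex. The cost $F:X\times\Xi\to[0,1]$ is continuous and convex in $x$ and measurable in $\xi$. The $N$ observations are i.i.d., and every replication selects an exact minimizer by the same measurable rule.
\end{assumption}

This assumption is in force throughout. An \emph{instance} consists of $X$, $F$, the law of $\xi$ and the selection rule. Let $\cP_p(0)$ be the class of all instances. For $\gamma\in(0,1]$, let $\cP_p(\gamma)$ consist of those that satisfy
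\[
|F(x,\xi)-F(y,\xi)|\le 2\|x-y\|^\gamma\qquad\text{for all }x,y,\xi .
\]
Since $\min\{1,\Lambda t\}\le(\Lambda t)^\gamma$, a $\Lambda$-Lipschitz instance belongs to $\cP_p(\gamma)$ whenever $\Lambda^\gamma\le2$.

\begin{definition}[Worst-case errors]
The worst-case value error and the worst-case gap of the average are
\[
V_\gamma(p,m,n)=\sup_{\cP_p(\gamma)}\ \sup_{\rho>0}\ \E|\theta_{N,\rho}-\theta^*|,
\qquad
G_\gamma(p,m,n)=\sup_{\cP_p(\gamma)}\ \E[f(\bar x)-\theta^*].
\]
\end{definition}

Both numbers lie in $[0,1]$. Comparing $x_\rho$ with $\bar x$ in \eqref{eq:comp} gives $\|x_\rho-\bar x\|^2\le2/\rho$. Hence, on each instance,
\begin{equation}\label{eq:rho}
x_\rho\to\bar x\quad\text{and}\quad\theta_{N,\rho}\uparrow\bar f_N(\bar x)\qquad\text{as }\rho\to\infty .
\end{equation}
In particular $V_\gamma\ge\E|\bar f_N(\bar x)-\theta^*|$ for every instance in $\cP_p(\gamma)$.

The solutions $x_1,\dots,x_m$ are i.i.d. We denote their law by $\nu$, and a minimizer of $f$ by $x^*$. For a function $g(x,\xi)$, we write $Pg(x)$ for its expectation in $\xi$ and $P^i_ng(x)$ for its average over the $i$th sample. Coordinates of $x$ are written $x[j]$, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants, and subscripts show any other dependence. Finally,
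\[
k=\lfloor p/2\rfloor,\qquad \kappa=\min\{1,k/m\}.
\]

\subsection{Contributions}

Our main result, Theorem \ref{thm:limit}, gives the exact limits of $V_0$ and $G_0$. They appear in Table \ref{tab:main}. For example, with two variables and two replications the worst-case value error is at least $1/4$ for every $n$, although the optimal value of either replication alone has error $O(n^{-1/2})$. Thus $\gamma$ cannot be removed from \eqref{eq:DS} when $p,m\ge2$. The theorem also shows that averaging gives no worst-case protection at all until $m$ exceeds $p/2$.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|}
\hline
Expected error & Limit of the worst case & Result\\
\hline
Optimal value of one SAA & $0$ & Lemma \ref{lem:ref}\\
Optimal value of \eqref{eq:comp}, worst $\rho$ & $(1-1/m)\kappa$ & Theorem \ref{thm:limit}\\
Gap of the average $\bar x$ & $\kappa$ & Theorem \ref{thm:limit}\\
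Gap of $x_\rho$, with $\rho$ fixed and $p\ge2$ & $1$ & Proposition \ref{prop:rho}\\
Gap of a centerpoint, with $m>(p+1)k$ & $0$ & Proposition \ref{prop:center}\\
\hline
\end{tabular}
\caption{Worst cases over $\cP_p(0)$ as $n\to\infty$, for fixed $p$ and $m$.}\label{tab:main}
\end{table}

Our second result, Theorem \ref{thm:finite}, improves \eqref{eq:DS} to
\[
V_\gamma\le C\Big(\sqrt{\frac pn}+\frac pm\min\Big\{1,\frac{\log(eN)}{\gamma n}\Big\}\Big).
\]
The exponent $\gamma$ now enters only through a term that is divided by $m$. For $p\ge3$, $m\ge2$ and $\gamma\le1/(2\log_2(4p))$, this bound, capped at $1$, is optimal apart from the logarithm.

The hard instances depend on $n$ and have very large Lipschitz constants. The limiting value error also requires a very large penalty, as Proposition \ref{prop:rho} shows. Our results concern values and costs. We prove no lower bound for the pessimistic distance that is also studied in \cite{DS}.

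\section{Background on Sample Complexity: Cuts and Shallow Halfspaces}\label{sec:back}

Without a modulus of continuity, $f_i$ need not be uniformly close to $f$. We therefore work with affine minorants of the cost, for which uniform convergence does hold.

Let $\cA$ be the countable set of affine functions on $\R^p$ with rational coefficients. The \emph{cuts} of scenario $\xi$ are the members of
\[
\cL(\xi)=\{\ell\in\cA:\ \ell\le F(\cdot,\xi)\text{ on }X\}.
\]
Convexity and continuity give $F(x,\xi)=\sup_{\ell\in\cL(\xi)}\ell(x)$ for all $x\in X$. Each event $\{\xi:\ell\in\cL(\xi)\}$ is measurable. So a cut that nearly attains a supremum can be chosen measurably, by taking the first one in an enumeration of $\cA$.

\begin{theorem}[{see \cite[Theorems 3.2, 3.4 and 5.1]{BBL}}]\label{thm:vc}
Let $\mathcal C$ be a countable class of events of VC dimension at most $v\ge1$, and let $S$ be its shatter coefficient on $2n$ points. Let $P_n$ be the empirical measure of $n$ i.i.d.\ observations from $P$. Then $\E\sup_{A\in\mathcal C}|PA-P_nA|\le C\sqrt{v/n}$. For each $t>0$, with probability at least $1-e^{-t}$, every $A\in\mathcal C$ satisfies
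\[
PA-P_nA\le2\sqrt{PA\,(\log(4S)+t)/n}.
\]
\end{theorem}

From now on $\eta=C_0\sqrt{p/n}$, where $C_0\ge1$ is an absolute constant large enough for the next lemma.

\begin{lemma}\label{lem:uc}
Let $a_\xi$ and $a'_\xi$ be affine functions that depend measurably on $\xi$. Let $g(x,\xi)$ be either $(\max\{a_\xi(x),a'_\xi(x)\})_+$ or $(\min\{a_\xi(x),a'_\xi(x)\})_+$, and suppose that $g\le1$ on $X\times\Xi$. Put $U=\sup_X(Pg-2P^1_ng)$. Then
\[
\E\sup_X|Pg-P^1_ng|\le\eta,\qquad \E\, e^{n(U-\eta)/8}\le2 .
\]
\end{lemma}

\begin{proof}
As $x$ and $y$ vary, the functions $\xi\mapsto a_\xi(x)-y$ lie in a vector space of dimension at most $p+2$. Their positivity sets therefore have VC dimension at most $p+2$, and the same holds for $a'$. For $y\ge0$, the event $\{g(x,\cdot)>y\}$ is a union or an intersection of two such sets. By Sauer's lemma, these events have VC dimension at most $v=Cp$.

We have $g=\int_0^1\one\{g>y\}\,dy$, and by continuity it suffices to use countable dense sets of $x$ and $y$. The first claim now follows from Theorem \ref{thm:vc}.

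The second part of that theorem implies $PA-2P_nA\le4(\log(4S)+t)/n$. If $n\ge v$, then $\log S\le v\log(2en/v)$, so $4\log(4S)/n\le\eta$. If $n<v$, then $U\le1\le\eta$. In both cases $\Pr\{n(U-\eta)/4>t\}\le e^{-t}$ for all $t>0$, which gives the second claim.
\end{proof}

The next lemma gives each scenario a reference cut that no other cut exceeds by much on average under $\nu$. Subtracting a truncated tangent from the cost is an idea of \cite{CLY}, where the tangent is taken at $x^*$. We take it at the mean of the SAA solution.

\begin{lemma}\label{lem:ref}
There is a measurable choice $\ell^0_\xi\in\cL(\xi)$ for which the functions
\[
b(x,\xi)=(\ell^0_\xi(x))_+,\qquad s(\xi)=\sup_{\ell\in\cL(\xi)}\int(\ell-\ell^0_\xi)_+\,d\nu
\]
satisfy
\begin{equation}\label{eq:ref}
\theta^*-\eta\le\E[Pb(x_1)]\le\E\theta_1+\eta\le\theta^*+\eta,\qquad \E s(\xi)\le2\eta .
\end{equation}
Moreover, for every $\rho>0$,
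\begin{equation}\label{eq:abs}
\E|\theta_{N,\rho}-\theta^*|\le\E\theta_{N,\rho}-\theta^*+6\eta\le\E\bar f_N(\bar x)-\theta^*+6\eta .
\end{equation}
In particular, taking $m=1$ gives $\E|\theta_1-\theta^*|\le6\eta$.
\end{lemma}

\begin{proof}
Let $\mu=\E x_1\in X$, and choose $\ell^0_\xi\in\cL(\xi)$ with $\ell^0_\xi(\mu)\ge F(\mu,\xi)-\eta$. Then
\begin{equation}\label{eq:low}
\E\int\ell^0_\xi\,d\nu=\E\,\ell^0_\xi(\mu)\ge f(\mu)-\eta\ge\theta^*-\eta .
\end{equation}
Take any measurable choice $\ell_\xi\in\cL(\xi)$, and put $g=\max\{0,\ell^0_\xi,\ell_\xi\}$. Since $g\le F$, Lemma \ref{lem:uc} gives
\begin{equation}\label{eq:up}
\E\int g(\cdot,\xi)\,d\nu=\E[Pg(x_1)]\le\E[P^1_ng(x_1)]+\eta\le\E\theta_1+\eta\le\theta^*+\eta .
\end{equation}
The choice $\ell_\xi=\ell^0_\xi$ proves the first part of \eqref{eq:ref}. In general $(\ell_\xi-\ell^0_\xi)_+\le g-\ell^0_\xi$. Subtracting \eqref{eq:low} from \eqref{eq:up}, and letting $\ell_\xi$ nearly attain $s(\xi)$, proves the second part.

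Let $\underline\theta=\frac1m\sum_i\theta_i$. Both $\theta_{N,\rho}$ and $\bar f_N(x^*)$ are at least $\underline\theta$, so
\[
(\theta^*-\theta_{N,\rho})_+\le|\theta^*-\bar f_N(x^*)|+\bar f_N(x^*)-\underline\theta .
\]
By \eqref{eq:ref}, the right side has mean at most $N^{-1/2}+2\eta\le3\eta$. The identity $|a|=a+2(-a)_+$ now gives \eqref{eq:abs}.
\end{proof}

So a cut can substantially exceed the reference cut only on a halfspace of small $\nu$-measure. We call such a halfspace \emph{shallow}. It may be chosen after $x_1,\dots,x_m$ are seen, so we need to know how many of them it can contain. The answer comes from a special case of the bound of Clarkson and Shor on $(\le j)$-sets.

\begin{theorem}[\cite{CS}]\label{thm:cs}
Given $T$ points in general position in $\R^p$, at most $C_{p,j}T^{\lfloor p/2\rfloor}$ subsets of size $j$ can be strictly separated from the remaining points by a hyperplane.
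\end{theorem}

\begin{lemma}\label{lem:shallow}
For $\alpha\in(0,1]$, let $\cB_\alpha$ be the event that some $u\in\cA$ with $\nu\{u>0\}\le\alpha$ satisfies $u(x_i)>0$ for more than $k$ indices $i$. Then $\Pr(\cB_\alpha)\le C_{p,m}\alpha$. Furthermore, for all $u\in\cA$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:shallow}
\frac1m\sum_{i=1}^m\min\{\tau,u(x_i)_+\}\le\tau\kappa+\frac1\alpha\int u_+\,d\nu+\one_{\cB_\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be the probability that $k+1$ independent points with law $\nu$ all lie in one set $\{u>0\}$, $u\in\cA$, of measure at most $\alpha$. By a union bound, the first claim follows once we show $q\le C_p\alpha$. We may assume $\alpha<1/(4k+4)$.

Draw $T=\lfloor1/(2\alpha)\rfloor\ge2k+2$ independent points from $\nu$, and fix a set $I$ of $k+1$ indices. With probability $q$, the points indexed by $I$ lie in a set of the above kind. Take the first such set. Conditionally, all the other points miss it with probability at least $1-T\alpha\ge1/2$. After a small shift of the hyperplane, the points in $I$ are then strictly separated from the rest.

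Strict separations persist under a sufficiently small perturbation of the labeled points into general position. Theorem \ref{thm:cs} therefore gives $\binom{T}{k+1}q/2\le C_pT^k$. Hence $q\le C_p'/T\le4C_p'\alpha$.

Inequality \eqref{eq:shallow} is trivial on $\cB_\alpha$. Outside $\cB_\alpha$, every rational $t$ satisfies
\[
\frac1m\#\{i:u(x_i)>t\}\le\kappa+\frac{\nu\{u>t\}}\alpha .
\]
Indeed, the left side is at most $\kappa$ if $\nu\{u>t\}\le\alpha$, and it is at most $1$ in any case. Right continuity extends the inequality to real $t$, and we integrate it over $[0,\tau]$.
\end{proof}

\section{Limiting Error of the Compromise Decision Problem}\label{sec:limit}

We first construct an instance that forces the errors $\kappa$ and $(1-1/m)\kappa$. We then show that no instance is asymptotically worse.

\subsection{An Example on the Moment Curve}

The feasible set will be a cyclic polytope. Any $k$ of its vertices span a face, which is exposed by the square of a polynomial \cite{Ga}. As in \cite{Fe}, each replication lands on an extreme point that is cheap for its own sample and expensive for most other scenarios. If $m\le k$, then $\bar x$ lies on a face with only such vertices.

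If $m>k$, the average generally lies inside the polytope, and a further idea is needed. We space the vertices geometrically along the curve. Seen from the $k$ largest solutions, the other $m-k$ are then almost at the origin, so they dilute the cost without canceling it.

\begin{lemma}\label{lem:ex}
Let $p\ge2$, $m,n\ge1$ and $\delta\in(0,1)$. There is an instance with finitely many scenarios, a polytope $X$ and piecewise linear costs, in which every sample of size $n$ has a unique SAA solution, such that with probability at least $1-\delta$,
\[
f(\bar x)-\theta^*\ge\kappa-4\delta
\qquad\text{and}\qquad
\bar f_N(\bar x)-\theta^*\ge\Big(1-\frac1m\Big)\kappa-4\delta .
\]
\end{lemma}

\begin{proof}
Step 1 assigns a vertex to every possible sample. Step 2 makes that vertex the unique SAA solution. Step 3 bounds the cost at $\bar x$ from below by an explicit polynomial.

\medskip\noindent\textbf{(Step 1: The polytope and the main cost.)}
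Put $r=\min\{m,k\}$, so that $\kappa=r/m$. We work in $\R^{2r}$ and set any remaining coordinates to zero. Choose $R\ge2$ so large that $a=(1-1/R)^{2r}$ satisfies
\begin{equation}\label{eq:R}
1-a+4^r/R^2\le\delta .
\end{equation}
Let $\xi$ be uniform on $\{(n+1)^1,\dots,(n+1)^Q\}$, where $Q\ge N^2/\delta$. By uniqueness of expansions in base $n+1$, distinct multisets of $n$ scenarios have means that differ by more than $1$. List these multisets as $S_1,\dots,S_T$, with means $c_1<\dots<c_T$. Define
\[
t_0=0,\qquad t_j=R^{\,j-T}\ \ (1\le j\le T),\qquad v_j=(t_j,t_j^2,\dots,t_j^{2r}),
\]
and let $X=\operatorname{conv}\{v_0,\dots,v_T\}$. The main cost is
\[
F_0(x,\xi)=\min\Big\{\sum_{j\ge1:\ \xi\notin S_j}y_j\ :\ y\ge0,\ \sum_{j=0}^Ty_j=1,\ \sum_{j=0}^Ty_jv_j=x\Big\}.
\]
It is convex and piecewise linear, with values in $[0,1]$. It vanishes at $v_0$, and at $v_j$ whenever $\xi\in S_j$.

\medskip\noindent\textbf{(Step 2: Uniqueness.)}
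We encode the sample in a linear term and decode it with a fixed convex function. This is a one-dimensional form of a device in \cite{BL}. Let $\varphi$ be a convex piecewise linear function on $[0,1]$ with slope $c_j-\frac12$ on $[t_{j-1},t_j]$, and put
\[
F_1(x,\xi)=\varphi(x[1])-\xi\,x[1]+x[2]/8 .
\]
The average of $F_1$ over $S_j$, evaluated at $x\in X$, exceeds its value at $v_j$ by at least
\[
\tfrac12|x[1]-t_j|+\tfrac18(x[2]-t_j^2)\ \ge\ \tfrac14|x[1]-t_j|+\tfrac18(x[2]-x[1]^2).
\]
Write $x=\sum_ly_lv_l$ as a convex combination. Then $x[1]$ and $x[2]-x[1]^2$ are the mean and variance of the distribution with mass $y_l$ at $t_l$. So the right side is positive unless $x=v_j$.

Rescale $F_1$ into $[0,1]$ by one increasing affine map, call the result $\tilde F_1$, and set
\[
F=(1-\delta)F_0+\delta\tilde F_1 .
\]
For the sample $S_j$, the vertex $v_j$ minimizes the average of $F_0$ and uniquely minimizes that of $\tilde F_1$. It is thus the unique SAA solution. Also $\theta^*\le f(v_0)\le\delta$ and $F\ge F_0-\delta$.

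\medskip\noindent\textbf{(Step 3: A minorant at the average.)}
With probability at least $1-\delta$ the $N$ observations are distinct, and we work on this event. The solutions $x_i$ are then distinct vertices, with parameters $z_i\in\{t_1,\dots,t_T\}$. Let $I$ index the $r$ largest $z_i$. The Lagrange polynomials for the nodes $0$ and $(z_i)_{i\in I}$ are
\[
L_0(t)=\prod_{l\in I}\Big(1-\frac t{z_l}\Big),\qquad
L_i(t)=\frac t{z_i}\prod_{l\in I\setminus\{i\}}\frac{t-z_l}{z_i-z_l}\quad(i\in I).
\]
The geometric spacing gives $|t_j-z_l|\ge(1-1/R)z_l$ whenever $t_j\ne z_l$. It also gives $z_h\le z_l/R$ for $h\notin I$ and $l\in I$. Consequently,
\begin{align}
L_0(t_j)^2&\ge a &&\text{if }t_j\notin\{z_i:i\in I\},\label{eq:L1}\\
L_0(z_h)^2\le1,\quad L_i(z_h)^2&\le4^r/R^2 &&\text{if }h\notin I,\ i\in I.\label{eq:L2}
\end{align}

Fix a scenario $\xi$. Let $I(\xi)$ be the set of $i\in I$ whose sample contains $\xi$. It has at most one element. The polynomial
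\[
\psi=a-L_0^2-\sum_{i\in I(\xi)}L_i^2
\]
has degree at most $2r$, so there is an affine function $\ell$ with $\ell(v_j)=\psi(t_j)$ for all $j$.

For $i\in I\setminus I(\xi)$ we have $\psi(z_i)=a\le1$, and the vertex $x_i$ has coefficient $1$ in the linear program that defines $F_0(\cdot,\xi)$. For $i\in I(\xi)$ we have $\psi(z_i)=a-1\le0$. At every other $t_j$, \eqref{eq:L1} gives $\psi(t_j)\le0$. Hence $\ell\le F_0(\cdot,\xi)$ on $X$.

By \eqref{eq:R} and \eqref{eq:L2}, $\psi(z_i)\ge1-\delta$ for $i\in I\setminus I(\xi)$, and $\psi(z_i)\ge-\delta$ for all other replications. Therefore
\[
F(\bar x,\xi)-\theta^*\ \ge\ \frac1m\sum_{i=1}^m\psi(z_i)-2\delta\ \ge\ \frac{r-|I(\xi)|}m-3\delta .
\]
Under the true law, $|I(\xi)|$ has mean at most $N/Q\le\delta$. Its average over the $N$ observations is $rn/N=r/m$. These two facts give the two claims.
\end{proof}

A convex piecewise linear cost is the value of a linear program, so this instance is a two-stage stochastic linear program. It is Lipschitz, and hence belongs to $\cP_p(\gamma)$ for all sufficiently small $\gamma>0$. In particular it satisfies the assumptions of \cite[Theorem 3.1]{DS}.

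\subsection{Optimality of the Example}

\begin{theorem}\label{thm:limit}
For all $p,m,n\ge1$, with $\kappa=\min\{1,\lfloor p/2\rfloor/m\}$, the following hold:
\begin{enumerate}
\item $\kappa\le G_0(p,m,n)\le\kappa+C_{p,m}\,n^{-1/4}$.
\item $(1-\frac1m)\kappa\le V_0(p,m,n)\le(1-\frac1m)\kappa+C_{p,m}\,n^{-1/4}$.
\end{enumerate}
The lower bounds hold even for piecewise linear instances with finitely many scenarios and unique SAA solutions.
\end{theorem}

\begin{proof}
The lower bounds are trivial for $p=1$. For $p\ge2$ they follow from Lemma \ref{lem:ex} and \eqref{eq:rho} as $\delta\to0$. For the upper bounds we compare cuts with the reference cut and apply Lemma \ref{lem:shallow} with $\alpha=n^{-1/4}$. Put
\[
\varepsilon=\eta+2\eta/\alpha+\Pr(\cB_\alpha)\le C_{p,m}\,n^{-1/4}.
\]

\noindent\textbf{(Step 1: The gap.)}
Let $\xi$ be independent of the observations, and let $\ell\in\cL(\xi)$. On $X$ we have both $\ell-b\le\ell-\ell^0_\xi$ and $\ell-b\le1$. Apply \eqref{eq:shallow} with $u=\ell-\ell^0_\xi$ and $\tau=1$ to get
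\[
\ell(\bar x)=\frac1m\sum_i\ell(x_i)\le\frac1m\sum_ib(x_i,\xi)+\kappa+\frac{s(\xi)}\alpha+\one_{\cB_\alpha}.
\]
Take the supremum over $\ell$ and then expectations. By \eqref{eq:ref}, $\E f(\bar x)\le\theta^*+\kappa+\varepsilon$.

\medskip\noindent\textbf{(Step 2: The optimal value.)}
To obtain the factor $1-1/m$, we average one cut from each replication before applying Lemma \ref{lem:shallow}. Independently for each $i$, let $\zeta_i$ be a uniformly chosen observation of replication $i$. Then $\zeta_i$ has the law of $\xi$ and is independent of $x_j$ for $j\ne i$. Moreover,
\[
\E F(x_i,\zeta_i)=\E\theta_1\le\theta^*,\qquad \E\bar f_N(\bar x)=\frac1m\sum_i\E F(\bar x,\zeta_i).
\]
Define
\[
B_j=\frac1m\Big(F(x_j,\zeta_j)+\sum_{i\ne j}b(x_j,\zeta_i)\Big).
\]
By \eqref{eq:ref}, $\E B_j\le\theta^*+\eta$.

Take any cuts $\ell_i\in\cL(\zeta_i)$, and put
\[
u=\frac1m\sum_i(\ell_i-\ell^0_{\zeta_i})\in\cA,\qquad w_j=\frac1m\sum_i\ell_i(x_j)-B_j .
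\]
Both $F$ and $b$ dominate the reference cut, so $w_j\le u(x_j)$. Also $w_j\le1-1/m$, because the term $i=j$ contributes at most $0$ and each other term at most $1/m$. Finally, $\int u_+\,d\nu\le\frac1m\sum_is(\zeta_i)$. Thus \eqref{eq:shallow} with $\tau=1-1/m$ gives
\[
\frac1m\sum_i\ell_i(\bar x)=\frac1m\sum_j(B_j+w_j)
\le\frac1m\sum_jB_j+\Big(1-\frac1m\Big)\kappa+\frac1{\alpha m}\sum_is(\zeta_i)+\one_{\cB_\alpha}.
\]
Taking the supremum over the cuts and then expectations yields $\E\bar f_N(\bar x)\le\theta^*+(1-1/m)\kappa+\varepsilon$. Inequality \eqref{eq:abs} completes the proof.
\end{proof}

\section{Sample Complexity for a Given H\"older Exponent}\label{sec:finite}

The constant $C_{p,m}$ in Theorem \ref{thm:limit} grows quickly with $p$ and $m$. We now prove bounds with absolute constants. The first lemma replaces Lemma \ref{lem:shallow} by a leave-one-out argument for a Gibbs measure on affine functions.

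We use two classical facts. One-dimensional marginals of a log-concave density are log-concave \cite{Pr}. A nonnegative random variable $W$ with a log-concave density satisfies $\E W^j\le j!\,(\E W)^j$ for all integers $j\ge1$ \cite{BMP}.

\begin{lemma}\label{lem:gibbs}
Let $\beta:X\to[0,1]$ be a fixed measurable function, and put $\Psi(\ell)=\int(\ell-\beta)_+\,d\nu$. With the supremum taken over affine $\ell$ such that $\ell\le1$ on $X$,
\[
\E\sup_\ell\Big[\frac1m\sum_{i=1}^m(\ell-\beta)(x_i)-8\Psi(\ell)\Big]\le\frac{4(p+3)}m .
\]
\end{lemma}

\begin{proof}
By monotone convergence we may also bound the norm of the coefficients of $\ell$. Then $\ell$ ranges over a convex body $K\subset\R^{p+1}$. For $0\le j\le m$ define the concave function
\[
\Phi_j(\ell)=\frac12\sum_{i\le j}(\ell-\beta)(x_i)-2m\Psi(\ell).
\]
Let $\langle\cdot\rangle_j$ denote expectation under the density proportional to $e^{\Phi_j}$ on $K$, and put $a_j=\E\langle\Psi\rangle_j\in[0,1]$. We compare $\max\Phi_j$ with $\langle\Phi_j\rangle_j$, bound the latter, and then choose $j$.

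\medskip\noindent\textbf{(Step 1: The maximum is close to the mean.)}
This step is standard. Contracting $K$ toward a maximizer of $\Phi_j$ by a factor $t\in(0,1]$ gives
\[
\int_Ke^{\Phi_j}\ge t^{p+1}e^{(1-t)\max\Phi_j}\int_Ke^{t\Phi_j},
\]
with equality at $t=1$. The logarithmic derivative of the right side at $t=1$ is therefore nonnegative. That is, $\max\Phi_j\le\langle\Phi_j\rangle_j+p+1$.

\medskip\noindent\textbf{(Step 2: Removing one point.)}
Let $j\ge1$, $w=(\ell-\beta)(x_j)$ and $W=1-w\ge0$. We claim that $\langle w\rangle_j\le2\langle w_+\rangle_{j-1}$. This is clear if $\langle w\rangle_j\le0$. Otherwise $\langle W\rangle_j\le1$, and the two facts above give $\langle e^{W/2}\rangle_j\le2$. Hence
\[
\langle w_+\rangle_{j-1}=\frac{\langle w_+e^{W/2}\rangle_j}{\langle e^{W/2}\rangle_j}\ge\frac12\langle w\rangle_j .
\]
The measure $\langle\cdot\rangle_{j-1}$ does not depend on $x_j$, so $\E\langle w_+\rangle_{j-1}=a_{j-1}$. By symmetry in $x_1,\dots,x_j$ and Step 1,
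\[
\E\max\Phi_j\le p+1+ja_{j-1}-2ma_j\le p+1+m(a_{j-1}-2a_j).
\]

\noindent\textbf{(Step 3: Choosing $j$.)}
Put $h=\lfloor m/2\rfloor$. Then
\[
\sum_{j=h+1}^m2^{j-h-1}(a_{j-1}-2a_j)=a_h-2^{m-h}a_m\le1,
\]
and the weights sum to $2^{m-h}-1\ge m/2$. So some $j>m/2$ has $a_{j-1}-2a_j\le2/m$. For this $j$,
\[
\E\sup_\ell\Big[\frac1j\sum_{i\le j}(\ell-\beta)(x_i)-8\Psi(\ell)\Big]\le\frac2j\,\E\max\Phi_j\le\frac{4(p+3)}m .
\]
An average over $m$ points is the mean of the averages over its subsets of size $j$. The same bound therefore holds with $m$ in place of $j$.
\end{proof}

The second lemma shows that a coarsened version of $\bar x$ has a small gap. Its proof adapts to replications the multiplicative concentration argument of \cite{CLY}.

\begin{lemma}\label{lem:cell}
Partition $[0,1]^p$ into $M$ Borel cells, and let $\hat x$ be the conditional expectation of $\bar x$ given its cell. Then
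\[
\E f(\hat x)-\theta^*\le13\eta+\frac{8\log M}N .
\]
\end{lemma}

\begin{proof}
For each cell $z$ of positive probability, let $\mu_z\in X$ be the value of $\hat x$ on that cell. Choose $\ell^z_\xi\in\cL(\xi)$ with $\ell^z_\xi(\mu_z)\ge F(\mu_z,\xi)-\eta$, and put
\[
g_z=(\ell^z_\xi-b)_+=(\min\{\ell^z_\xi,\ \ell^z_\xi-\ell^0_\xi\})_+ .
\]
Then $0\le g_z\le F-b\le1$. For fixed $\xi$, the conditional mean of $\ell^z_\xi(\bar x)$ given the cell $z$ is $\ell^z_\xi(\mu_z)$. Also $\ell^z_\xi(\bar x)\le\frac1m\sum_i(b+g_z)(x_i,\xi)$. With \eqref{eq:ref}, this gives
\[
\E f(\hat x)\le\theta^*+2\eta+\E\max_z\frac1m\sum_iPg_z(x_i).
\]

Let $U_i^z=\sup_X(Pg_z-2P^i_ng_z)$. Then $Pg_z(x_i)\le2P^i_n(F-b)(x_i)+U^z_i$. The first term does not depend on $z$. By Lemma \ref{lem:uc} and \eqref{eq:ref}, its mean is at most
\[
2\big(\theta^*-\E[Pb(x_1)]+\eta\big)\le4\eta .
\]
For fixed $z$, the variables $U_1^z,\dots,U_m^z$ are independent. Lemma \ref{lem:uc} therefore gives
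\[
\E\sum_z\exp\Big(\frac n8\sum_i(U^z_i-\eta)\Big)\le M2^m .
\]
By Jensen's inequality,
\[
\E\max_z\frac1m\sum_iU_i^z\le\eta+\frac{8\log2}n+\frac{8\log M}N\le7\eta+\frac{8\log M}N .
\]
Adding the three contributions proves the lemma.
\end{proof}

For $\delta\in(0,1]$, a partition into equal cubes achieves
\begin{equation}\label{eq:grid}
\|\hat x-\bar x\|\le\delta,\qquad \log M\le p\log(2\sqrt p/\delta).
\end{equation}

\begin{theorem}\label{thm:finite}
Let $E_\gamma$ denote either $V_\gamma(p,m,n)$ or $G_\gamma(p,m,n)$, and read $1/0$ as $\infty$. The following hold with absolute constants:
\begin{enumerate}
\item For all $p,m,n\ge1$ and $\gamma\in[0,1]$,
\[
E_\gamma\le C\min\Big\{1,\ \sqrt{\frac pn}+\frac pm\min\Big\{1,\frac{\log(eN)}{\gamma n}\Big\}\Big\}.
\]
\item For $p\ge3$, $m\ge2$, $n\ge1$ and $0\le\gamma\le1/(2\log_2(4p))$,
\[
E_\gamma\ge c\min\Big\{1,\ \sqrt{\frac pn}+\frac pm\min\Big\{1,\frac1{\gamma n}\Big\}\Big\}.
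\]
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1 deduces the upper bound from the two lemmas. Steps 2 and 3 give one instance for each term of the lower bound. Unlike Lemma \ref{lem:ex}, these two instances specify how ties are broken.

\medskip\noindent\textbf{(Step 1: The upper bound.)}
We may assume $p\le n$. For each fixed $\xi$, apply Lemma \ref{lem:gibbs} with $\beta=b(\cdot,\xi)$. Every $\ell\in\cL(\xi)$ satisfies $\ell\le1$ on $X$ and $\Psi(\ell)\le s(\xi)$. So \eqref{eq:ref} gives
\[
\E f(\bar x)-\theta^*\le17\eta+4(p+3)/m .
\]
If $\gamma>0$, use Lemma \ref{lem:cell} and \eqref{eq:grid} with $\delta=N^{-1/\gamma}$. Then $f(\bar x)\le f(\hat x)+2/N$ and $\log M\le2p\log(eN)/\gamma$. This proves the bound for $G_\gamma$.

For $m=1$, the bound for $V_\gamma$ is contained in Lemma \ref{lem:ref}. For $m\ge2$, let $\bar x_{-i}$ be the average of the solutions other than $x_i$, which is independent of $f_i$. Convexity gives $f_i(\bar x)\le\frac1m\theta_i+\frac{m-1}mf_i(\bar x_{-i})$. By \eqref{eq:abs},
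\[
V_\gamma(p,m,n)\le\frac{m-1}m\,G_\gamma(p,m-1,n)+6\eta ,
\]
and the bound follows.

\medskip\noindent\textbf{(Step 2: The term $\sqrt{p/n}$.)}
This is the usual example with biased coins. Put $q=\min\{p,n\}$ and $X=[0,1]^q$, with the other coordinates set to zero. A scenario consists of a uniform index $J\in\{1,\dots,q\}$ and an independent sign $\sigma$ with $\Pr\{\sigma=1\}=\frac12+\epsilon$. The cost
\[
F(x,(J,\sigma))=\tfrac12+\sigma\big(x[J]-\tfrac12\big)
\]
is $1$-Lipschitz, so the instance lies in every $\cP_p(\gamma)$. Let $Z_j$ be the sum of the signs with index $j$ in one sample. The selection rule sets $x[j]=\one\{Z_j\le0\}$. Since $F$ is affine in $x$,
\begin{equation}\label{eq:aff}
\E f(\bar x)=\E f(x_1),\qquad \E\bar f_N(\bar x)=\tfrac1m\E\theta_1+\tfrac{m-1}m\E f(x_1).
\end{equation}

First let $\epsilon=0$, so that $f\equiv\theta^*$. We have $\E Z_j^2=n/q\ge1$ and $\E Z_j^4\le4(n/q)^2$, so H\"older's inequality gives $\E|Z_j|\ge\frac12\sqrt{n/q}$. Since $\theta_1=\theta^*-\frac1{2n}\sum_j|Z_j|$, \eqref{eq:aff} yields $V_\gamma\ge\frac1{4m}\sqrt{q/n}$.

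Now let $\epsilon=\frac18\sqrt{q/n}$. The relative entropy of the law of $Z_j$ with respect to its law at $\epsilon=0$ is at most $4n\epsilon^2/q=1/16$. Pinsker's inequality gives $\Pr\{Z_j\le0\}\ge1/4$. Hence
\[
G_\gamma\ge\E f(x_1)-\theta^*=2\epsilon\Pr\{Z_1\le0\}\ge\tfrac1{16}\sqrt{q/n}.
\]
By \eqref{eq:ref} in dimension $q$, $\theta^*-\E\theta_1\le2C_0\sqrt{q/n}$. So \eqref{eq:aff} also gives $V_\gamma\ge(\frac1{32}-\frac{2C_0}m)\sqrt{q/n}$. The larger of the two bounds on $V_\gamma$ is at least $c\sqrt{q/n}$.

\medskip\noindent\textbf{(Step 3: The term involving $\gamma$.)}
Since $\cP_p(\gamma)\subset\cP_p(0)$, it suffices to treat $\gamma>0$. Put
\[
B=\min\{m,\lfloor p/3\rfloor\},\quad d=\lfloor p/B\rfloor-2,\quad a=\lfloor1/(4\gamma)\rfloor,\quad R=2^a,\quad H=\min\{ad,2n\}.
\]
The hypotheses give $Bd\ge p/4$ and $a\ge1/(8\gamma)$. Assign distinct grid points $w_A\in\{0,\frac1R,\dots,\frac{R-1}R\}^d$ to the subsets $A\subset\{1,\dots,H\}$. Lift them to
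\[
v_A=(1,\,w_A,\,\|w_A\|^2/d)\in[0,1]^{d+2}.
\]
Let $\lambda_A$ be the linear functional with coefficient vector $(1-R^2\|w_A\|^2,\ 2R^2w_A,\ -R^2d)$. Its norm is at most $4R^2d$, and
\[
\lambda_A(v_{A'})=1-R^2\|w_A-w_{A'}\|^2 .
\]
This equals $1$ if $A'=A$ and is at most $0$ otherwise.

Form $B$ disjoint blocks of $d+2$ coordinates, and write $x^{(j)}$ for block $j$ of $x$. Let $v_{j,A}$ equal $v_A$ in block $j$ and zero elsewhere. Let $X$ be the convex hull of $0$ and all the $v_{j,A}$. A scenario is a pair $(J,Y)$, uniform on $\{1,\dots,m\}\times\{1,\dots,2n\}$. Its cost is
\[
F(x,(J,Y))=\sum_{j=1}^B\max\big(\{0\}\cup\{\lambda_A(x^{(j)}):A\ni Y\}\big).
\]
The cost is $0$ at the origin and $\one\{Y\in A\}$ at $v_{j,A}$. So $0\le F\le1$ on $X$ and $\theta^*=0$. Its Lipschitz constant is at most $4R^2dB\le4p\cdot2^{2a}\le2^{1/\gamma}$, so the instance lies in $\cP_p(\gamma)$.

In replication $i$, let $J_i$ be the first observed value of $J$. Let $A_i$ consist of the elements of $\{1,\dots,H\}$ that were not observed as values of $Y$. The rule returns $v_{J_i,A_i}$ if $J_i\le B$, and $0$ otherwise. Either point has zero sample cost and is therefore an SAA solution.

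Call $i$ \emph{isolated} if $J_i\le B$ and $J_l\ne J_i$ for all $l\ne i$. This event has probability $\frac Bm(1-\frac1m)^{m-1}\ge B/(em)$, and it is independent of all the values of $Y$. If $i$ is isolated, then block $J_i$ of $\bar x$ equals $v_{A_i}/m$ and contributes $\one\{Y\in A_i\}/m$ to the cost. If $Y$ is fresh or comes from another replication, then
\[
\Pr\{Y\in A_i\}=\frac H{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac H{4n}.
\]
It follows that both $\E f(\bar x)$ and $\E\bar f_N(\bar x)$ are at least
\[
\frac{m-1}m\cdot\frac{BH}{4emn}\ \ge\ c\min\Big\{1,\frac pm,\frac p{\gamma mn}\Big\}.
\]
Together with Step 2, this proves the lower bound.
\end{proof}

For $\gamma=0$ the two bounds agree up to an absolute constant. Thus, when $p\ge3$ and $n/p$ is large, order $\sqrt{pn}$ replications are necessary and sufficient for the average to reach a worst-case gap of order $\sqrt{p/n}$.

\section{Other Choices in the Aggregation Step}\label{sec:other}

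We first fix the penalty before the instance is chosen. A moderate penalty makes the optimal value accurate. However, the minimization in \eqref{eq:comp} can then undo all the protection that averaging gave to the decision.

\begin{proposition}\label{prop:rho}
Fix $\rho\in(0,\infty)$ and $m,n\ge1$. The following hold:
\begin{enumerate}
\item Every instance in $\cP_p(0)$ satisfies
\[
\E|\theta_{N,\rho}-\theta^*|\le C\sqrt{\frac pn}+C\sqrt{\frac{p\log(2(1+\rho)N)}N}.
\]
\item If $p\ge2$, then $\sup_{\cP_p(0)}\E[f(x_\rho)-\theta^*]=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For Part 1, use \eqref{eq:grid} with $\delta=((1+\rho)N)^{-1/2}$. We may assume $p\le n$, and then $\log M\le p\log(2(1+\rho)N)$. We may also assume $\log M\le N$. Substituting $\hat x$ in \eqref{eq:comp} gives $\theta_{N,\rho}\le\bar f_N(\hat x)+1/N$. Since $\hat x$ takes at most $M$ deterministic values, Hoeffding's maximal inequality gives $\E[\bar f_N(\hat x)-f(\hat x)]\le\sqrt{\log M/(2N)}$. Now apply Lemma \ref{lem:cell} and the first inequality in \eqref{eq:abs}.

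For Part 2, take the instance of Lemma \ref{lem:ex} built for one replication of size $N$, with any selection rule for samples of size $n$. Then $\bar f_N$ has a unique minimizer $v$, and $f(v)-\theta^*\ge1-4\delta$ with probability at least $1-\delta$. For $t\in(0,1]$, replace $X$ by $tX$ and the cost by $F(x/t,\xi)$. The compromise decision of the scaled instance, divided by $t$, minimizes the original $\bar f_N$ to within $\rho t^2p/2$. It therefore tends to $v$ as $t\to0$. Letting $\delta\to0$ finishes the proof.
\end{proof}

We next replace the average. A \emph{centerpoint} of $x_1,\dots,x_m$ is a point $y$ such that every closed halfspace containing $y$ contains $x_i$ for at least $m/(p+1)$ indices. A centerpoint always exists \cite[Section 1.4]{Ma}, and it lies in the convex hull of the $x_i$. Kamp et al.\ \cite{KBMG} used the related Radon points to raise the confidence of solutions that are already likely to be good. In the next result, every individual solution may have a gap close to $1$.

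\begin{proposition}\label{prop:center}
Let $m>(p+1)\lfloor p/2\rfloor$, and let $y$ be a measurably chosen centerpoint of $x_1,\dots,x_m$. Every instance in $\cP_p(0)$ satisfies
\[
\E f(y)-\theta^*\le C_{p,m}\,n^{-1/4}.
\]
\end{proposition}

\begin{proof}
Put $\alpha=n^{-1/4}$ and suppose that $\cB_\alpha$ does not occur. Let $\ell\in\cL(\xi)$ and $u=\ell-\ell^0_\xi$. We claim that $u(y)\le s(\xi)/\alpha$. Otherwise, choose a rational $t$ strictly between these two numbers. Markov's inequality gives $\nu\{u>t\}\le\alpha$. But $u(x_i)\ge u(y)>t$ for at least $m/(p+1)>k$ indices, which is a contradiction.

Hence $F(y,\xi)\le b(y,\xi)+s(\xi)/\alpha$ for every $\xi$. The function $Pb$ is convex, so $f(y)\le\max_iPb(x_i)+2\eta/\alpha$. Since $P^i_nb(x_i)\le f_i(x_i)\le f_i(x^*)$,
\[
\E\,(Pb(x_i)-\theta^*)_+\le\E\sup_X|Pb-P^i_nb|+\E|f_i(x^*)-\theta^*|\le2\eta .
\]
Therefore $\E f(y)-\theta^*\le2m\eta+2\eta/\alpha+\Pr(\cB_\alpha)$, and Lemma \ref{lem:shallow} completes the proof.
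\end{proof}

\section{Conclusion}

For bounded convex costs, the overfitting that survives averaging is determined by one geometric fact: with high probability a shallow halfspace contains at most $\lfloor p/2\rfloor$ of the replicated solutions, and cyclic polytopes attain this number. It follows that, for $p,m\ge2$, no bound on the compromise value that is uniform in the penalty and vanishes as $n\to\infty$ can dispense with a modulus of continuity. The modulus enters only through a term that is divided by the number of replications. With more than $(p+1)\lfloor p/2\rfloor$ replications, a centerpoint of the solutions needs no modulus at all.

Three questions remain open. We do not know whether the logarithm in Theorem \ref{thm:finite} is needed, or whether the remainder $n^{-1/4}$ in Theorem \ref{thm:limit} can be reduced to $n^{-1/2}$. We also do not know the least $m$ for which some rule based on $x_1,\dots,x_m$ alone has a vanishing worst-case gap.

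\end{document}
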